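\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\U}{\mathscr{U}}
\newcommand{\Uf}{\mathscr{U}_F}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AO}{\succsim_{\mathrm{AO}}}
\newcommand{\ax}[1]{\textup{\textbf{A#1}}}
\DeclareMathOperator{\ran}{ran}

\title{A telescoping proof of Jonsson's rigidity theorem\\ for finite Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Jonsson on finite Markov decision processes without discounting. The theorem says that if preferences over streams of expected rewards satisfy five standard axioms, then a policy that is optimal among stationary policies is average overtaking optimal among stationary policies. We obtain it from a telescoping sum, and the only outside fact needed is the rank--nullity theorem. The same identity yields Jonsson's two characterizations of average overtaking on the streams generated by stationary policies. Two examples show that the theorem fails if nonstationary policies are admitted or if its consistency axiom is dropped.
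\end{abstract}

\section{Introduction}

This paper simplifies the proof of the main result in Jonsson's \cite{Jon} axiomatic study of finite Markov decision processes (MDPs) without discounting. In such a process the total reward of a policy usually diverges, so some other criterion is needed to compare policies. Blackwell \cite{Bla62} let the discount factor tend to one, which leads to $1$-optimality. Veinott \cite{Vei66} took Ces\`aro means of cumulative rewards, which leads to average overtaking optimality. The two criteria select the same policies in a finite MDP \cite{Lip69}.

Jonsson asked how far these criteria are forced by qualitative assumptions on preferences. His rigidity theorem, Theorem~\ref{thm1} below, shows that five familiar axioms leave little freedom: within the class of stationary policies, every optimal policy is average overtaking optimal. His proof, the only earlier one that we know of, has four ingredients.
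\begin{enumerate}
\item[(i)] Perron--Frobenius theory splits the reward stream of a stationary policy into a periodic part and a summable part.
\item[(ii)] For two such streams with equal long-run averages, the partial sums of the difference are shown to be \emph{regular}, meaning that their averages over long windows converge uniformly.
\item[(iii)] A proposition of Jonsson and Voorneveld \cite[Proposition~1]{JV18} on postponements of regular streams is applied to these partial sums.
\item[(iv)] For unequal averages the partial sums are unbounded and lie outside the domain of the preferences, so a separate result from \cite{BM07,JV15} is invoked.
\end{enumerate}

The proof given here uses none of these four results. A dimension count shows that the partial sums of the difference of two streams have the form
\[
gT+h+z_{T+1}-z_T
\]
with $z$ bounded. When $n$ successive postponements of the difference are added, the affine part is counted $n$ times, while the rest telescopes and stays bounded. Hence the affine part cannot be eventually negative if the first stream is at least as good as the second. That is the theorem. The argument needs no information about periods, recurrent classes or rates of convergence, and it treats equal and unequal averages together.

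The tools are not new. The expansion above is a form of the classical policy evaluation equations \cite{Vei66,MV69,Put94}. Lemma~\ref{lem2} is a standard step in axiomatizations of overtaking \cite{Bro70,AT04,BM07}. The link between postponement and averages over long windows should be credited to Jonsson and Voorneveld \cite{JV18}, and in the setting of Banach limits it goes back to Lorentz \cite{Lor48}. Neyman \cite[Section~3]{Ney26} uses a similar telescoping sum for the rewards themselves, whereas we need one for their partial sums. Our contribution is to combine these tools into a direct proof. Everything that the proof requires of them is proved below.

Section~\ref{sec:rigidity} proves Theorem~\ref{thm1}. Section~\ref{sec:char} derives Jonsson's two characterizations, Theorems~\ref{thm2} and~\ref{thm3}, from the same expansion. The appendices answer two questions about the hypotheses of Theorem~\ref{thm1} that were left open in \cite{Jon}.

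\section{Preliminaries}

We keep the model and most of the notation of \cite{Jon}. Fix a finite state space $\sS$ and a finite action space $\A$. Taking action $a$ in state $s$ earns $r(s,a)\in\R$ and leads to state $s'$ with probability $p_a(s'\mid s)$. Let $F$ be the set of maps $f\colon\sS\to\A$. For $f\in F$, define a reward vector and a stochastic matrix by
\[
\mathbf r(f)_s=r(s,f(s)),\qquad Q(f)_{s,s'}=p_{f(s)}(s'\mid s).
\]
A \emph{policy} is a sequence $\pi=(f_1,f_2,\dots)$ of such maps, and it is \emph{stationary} if the sequence is constant. We write $\Pi$ for the set of policies and $\Pi_F$ for the set of stationary ones. From initial state $s$, the policy $\pi$ generates the stream $u(s,\pi)$ of expected rewards
\[
u_t(s,\pi)=[Q(f_1)\cdots Q(f_{t-1})\,\mathbf r(f_t)]_s,\qquad t\ge1.
\]
Let $\U$ be the space of bounded real sequences, and put $\Uf=\{u(s,\pi):s\in\sS,\ \pi\in\Pi_F\}$.

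Preferences are given by a preorder $\succsim$ on $\U$, that is, a reflexive and transitive relation, possibly incomplete. Its strict and symmetric parts are $\succ$ and $\sim$. A policy $\pi^*$ in a class of policies is \emph{$\succsim$-optimal within} that class if $u(s,\pi^*)\succsim u(s,\pi)$ for every $s\in\sS$ and every $\pi$ in the class. With $\sigma_T(u)=u_1+\dots+u_T$, the \emph{average overtaking} preorder is
\[
u\AO v\iff \liminf_{T\to\infty}\frac1T\sum_{t=1}^T\sigma_t(u-v)\ge0 .
\]

We write $(c,u)=(c,u_1,u_2,\dots)$, and $Du=(0,u)$ is the postponement of $u$ by one period. Let $e=(1,0,0,\dots)$. The supremum norm of a vector or a sequence is denoted by $\|\cdot\|$. Note that $\|Qx\|\le\|x\|$ when $Q$ is a stochastic matrix.

\section{A motivating example}

The method is already visible in Example~1 of \cite{Jon}, which is adapted from Denardo and Miller \cite{DM68}.

\begin{example}
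An agent chooses between $u=(2,0,2,0,\dots)$ and $v=(c,u)$. The partial sums of
\[
d=u-v=(2-c,-2,2,-2,\dots)
\]
alternate between $2-c$ and $-c$. For $0<c<2$ they keep changing sign, so neither stream stays ahead. Adding one postponed copy of $d$ removes the oscillation:
\[
d+Dd=(2-c,-c,0,0,\dots).
\]
Suppose that the agent finds $d$ at least as good as the zero stream. If this judgment survives postponement and addition, then she also finds $d+Dd$ at least as good as zero. Since she does not discount, its total $2-2c$ must be nonnegative. Thus $c\le1$, which is exactly the condition for $u\AO v$.
\end{example}

In a general MDP the oscillation need not cancel exactly. It will be enough that it stays bounded as more postponed copies are added.

\section{Axioms}

The five axioms of \cite{Jon} are the following. Each is required for all $u,v,\alpha\in\U$ and $c\in\R$. The truncation $(u_1,\dots,u_n,0,0,\dots)$ is denoted by $u_{[n]}$.
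\begin{itemize}
\item[\ax1.] (Monotonicity) If $u\ne v$ and $u_t\ge v_t$ for every $t$, then $u\succ v$.
\item[\ax2.] (Anonymity) If $u$ and $v$ differ by a transposition of two entries, then $u\sim v$.
\item[\ax3.] (Consistency) If $u_{[n]}\succ v_{[n]}$ for all sufficiently large $n$, then $u\succsim v$.
\item[\ax4.] (Stationarity) $(c,u)\succsim(c,v)$ is equivalent to $u\succsim v$.
\item[\ax5.] (Translation invariance) $u\succsim v$ implies $u+\alpha\succsim v+\alpha$.
\end{itemize}
Axiom \ax3 weakens a condition of Brock \cite{Bro70}, and \ax4 is due to Koopmans \cite{Koo60}. See \cite[Section~4]{Jon} for a discussion of all five.

Under \ax5, the statements $u\succsim v$ and $u-v\succsim0$ are equivalent. Comparisons can also be added:
\begin{equation}\label{eq:add}
u\succsim v\ \text{ and }\ u'\succsim v'\quad\Longrightarrow\quad u+u'\succsim v+u'\succsim v+v'.
\end{equation}

\section{The rigidity result}\label{sec:rigidity}

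\begin{theorem}[Jonsson \cite{Jon}]\label{thm1}
Let $\succsim$ satisfy \ax1--\ax5. For $u,v\in\Uf$, if $u\succsim v$, then $u\AO v$. In particular, every policy that is $\succsim$-optimal within $\Pi_F$ is average overtaking optimal within $\Pi_F$.
\end{theorem}

The proof uses one lemma about the process and one about the preferences.

\begin{lemma}\label{lem1}
Let $u,v\in\Uf$ and $d=u-v$. There are $g,h\in\R$ and $z\in\U$ such that
\begin{equation}\label{eq:exp}
\sigma_T(d)=gT+h+z_{T+1}-z_T\qquad\text{for all }T\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Write $u_t=[Q^{t-1}\mathbf r]_s$ with $Q$ stochastic, and let $N=Q-I$. If $y=Nx$ and $Ny=0$, then $Q^nx=x+ny$ for all $n$. The left side is bounded, so $y=0$. Thus $\ker N\cap\ran N=\{0\}$, and rank--nullity gives $\R^{\sS}=\ker N+\ran N$. Applying $N$ to this equality gives $\ran N=\ran N^2$. We can therefore write $\mathbf r=k+N^2w$ with $Qk=k$. Since $(I+Q+\dots+Q^{T-1})N=Q^T-I$,
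\[
\sum_{t=1}^TQ^{t-1}\mathbf r=Tk-Nw+Q^{T+1}w-Q^Tw .
\]
Coordinate $s$ of this identity is an expansion of the required form for $\sigma_T(u)$, with the bounded sequence $z_T=[Q^Tw]_s$. Subtract the corresponding expansion for $v$.
\end{proof}

\begin{lemma}\label{lem2}
Let $\succsim$ satisfy \ax1--\ax3 and \ax5, and let $x\in\U$ and $c\in\R$. If $\sigma_T(x)<c$ for all large $T$, then $ce\succsim x$.
\end{lemma}

\begin{proof}
The truncation $x_{[T]}$ is a sum of $T$ streams, each with at most one nonzero entry. By \ax2, that entry can be moved to the first period, so $x_{[T]}\sim\sigma_T(x)e$ by \eqref{eq:add}. By \ax1, $(ce)_{[T]}=ce\succ x_{[T]}$ for all large $T$. Now apply \ax3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Expand $d=u-v$ as in \eqref{eq:exp}, and let $L=\lim_{T\to\infty}(gT+h)\in[-\infty,\infty]$. Then
\begin{equation}\label{eq:ces}
\frac1T\sum_{t=1}^T\sigma_t(d)=g\,\frac{T+1}2+h+\frac{z_{T+1}-z_1}{T}\longrightarrow L,
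\end{equation}
so we must show that $d\succsim0$ implies $L\ge0$.

Let $d\succsim 0$. By \ax4, $D^jd\succsim0$ for every $j\ge0$. Hence, by \eqref{eq:add},
\[
x^{(n)}:=d+Dd+\dots+D^{n-1}d\succsim0\qquad\text{for every }n\ge1.
\]
For $T\ge n$, the expansion \eqref{eq:exp} telescopes to
\begin{equation}\label{eq:tel}
\sigma_T(x^{(n)})=\sum_{t=T-n+1}^{T}\sigma_t(d)=\sum_{t=T-n+1}^{T}(gt+h)+z_{T+1}-z_{T+1-n}.
\end{equation}
Suppose that $L<0$. Choose $\varepsilon>0$ with $L<-\varepsilon$, and then $n$ with $n\varepsilon>2\|z\|+1$. By \eqref{eq:tel},
\[
\sigma_T(x^{(n)})\le-n\varepsilon+2\|z\|<-1\qquad\text{for all large }T.
\]
Lemma~\ref{lem2} gives $-e\succsim x^{(n)}\succsim0$, which contradicts \ax1. So $L\ge0$.

The assertion about policies follows by taking $u=u(s,\pi^*)$ and $v=u(s,\pi)$, where $\pi^*$ is $\succsim$-optimal within $\Pi_F$, and $s\in\sS$ and $\pi\in\Pi_F$ are arbitrary.
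\end{proof}

Lemma~\ref{lem1} uses only that $Q$ is a finite stochastic matrix, so the proof covers randomized stationary policies as well.

\section{Characterizations}\label{sec:char}

Jonsson \cite{Jon} gives two sets of axioms under which $\succsim$ agrees with $\AO$ on $\Uf$. Both results follow from the expansion \eqref{eq:exp}.

\subsection{First characterization}

Equip $\U$ with the metric $\rho(u,v)=\min\{1,\sum_t|u_t-v_t|\}$. The first set adds two axioms to \ax1--\ax5.
\begin{itemize}
\item[\ax6.] (Restricted completeness) If $u,v\in\Uf$, then $u\succsim v$ or $v\succsim u$.
\item[\ax7.] (Continuity) The set $\{v\in\U:u\succsim v\}$ is $\rho$-closed for each $u\in\U$.
\end{itemize}

\begin{theorem}[Jonsson \cite{Jon}]\label{thm2}
Let $\succsim$ satisfy \ax1--\ax7. For $u,v\in\Uf$, we have $u\succsim v$ if and only if $u\AO v$.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm1}. For the other, let $u\AO v$. By \ax6 we may assume that $d=v-u\succsim0$, and we must show that $0\succsim d$. Theorem~\ref{thm1} gives $v\AO u$, so by \eqref{eq:ces} the expansion \eqref{eq:exp} of $d$ has $g=h=0$.

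Fix $\varepsilon>0$. The proof of Lemma~\ref{lem1} provides $z_t=[Q_1^tw_1]_{s_1}-[Q_2^tw_2]_{s_2}$ with $Q_1$ and $Q_2$ stochastic. The sequence $(Q_1^tw_1,Q_2^tw_2)_{t\ge1}$ is bounded in a finite-dimensional space. Hence there are $m,n\ge1$ with
\[
\|Q_i^{m+n}w_i-Q_i^mw_i\|<\varepsilon/2\qquad(i=1,2).
\]
Multiplication by $Q_i$ does not increase the norm, so $|z_{t+n}-z_t|<\varepsilon$ for all $t\ge m$. By \eqref{eq:tel}, the stream $x^{(n)}=d+Dd+\dots+D^{n-1}d$ satisfies $\sigma_T(x^{(n)})<\varepsilon$ for all large $T$. Therefore
\[
\varepsilon e\succsim x^{(n)}\succsim d,
\]
where the first comparison is Lemma~\ref{lem2} and the second holds because each $D^jd\succsim0$. Thus $0\succsim d-\varepsilon e$ for every $\varepsilon>0$, and \ax7 gives $0\succsim d$.
\end{proof}

This proof applies \ax6 to the pair $u,v$ alone. The argument in \cite{Jon} also applies it to $u+\varepsilon e$ and $v$, although $u+\varepsilon e$ need not be generated by the given MDP.

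\subsection{Second characterization}

Write $\bar u=\lim_{T\to\infty}\sigma_T(u)/T$ when the limit exists. The second set of axioms uses the compensation principle of \cite{JV18}.
\begin{itemize}
\item[\ax8.] (Compensation) $(\bar u,u)\sim u$ whenever $u\in\U$ and $\bar u$ exists.
\end{itemize}

\begin{theorem}[Jonsson \cite{Jon}]\label{thm3}
Let $\succsim$ satisfy \ax1, \ax5 and \ax8. For $u,v\in\Uf$, we have $u\succsim v$ if and only if $u\AO v$.
\end{theorem}

\begin{proof}
We start with an observation from \cite{JV18,Jon}. If the partial sums of $x\in\U$ form a bounded sequence $y$ with $\bar y=c$, then \ax8 and \ax5 give
\[
x=y-Dy\sim(c,y)-Dy=ce.
\]
Expand $d=u-v$ as in \eqref{eq:exp}. Let $\mathbf 1=(1,1,\dots)$, and let $b$ be the stream whose first $n$ entries are $h/n$ and whose other entries are zero. The observation applies with $c=h$ to both $d-g\mathbf 1$ and $b$. Hence $d\sim g\mathbf 1+b$, for any choice of $n\ge1$.

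If $g\ne0$, take $n>|h/g|$, so that every entry of $g\mathbf 1+b$ has the sign of $g$. If $g=0$, take $n=1$, so that $d\sim he$. By \ax1, we have $d\succsim0$ exactly when $g>0$, or $g=0$ and $h\ge0$. By \eqref{eq:ces}, this is the condition for $u\AO v$.
\end{proof}

Every finite MDP has a stationary policy that is average overtaking optimal \cite{DM68}. As noted in \cite{Jon}, either set of axioms therefore guarantees a policy that is $\succsim$-optimal within $\Pi_F$.

\section*{Appendices}

The appendices of \cite{Jon} leave open whether Theorem~\ref{thm1} holds in finite MDPs with $\Pi$ in place of $\Pi_F$, and whether it holds without \ax3. Both answers are negative. The proofs above do not depend on these examples.

\appendix

\section{Optimality within the set of all policies}

\begin{proposition}
There are a preorder $\succsim$ satisfying \ax1--\ax5 and a deterministic MDP with two states and two actions in which some policy is $\succsim$-optimal within $\Pi$ but not average overtaking optimal within $\Pi$.
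\end{proposition}

The construction uses a set of density zero that contains arbitrarily long intervals. This is a familiar way to separate shift-invariant evaluations from Ces\`aro means (see, e.g., \cite[Section~2]{Ney26}).

\begin{proof}
Define
\[
u\succsim v\iff\liminf_{k\to\infty}\sigma_{2^k+j}(u-v)\ge0\quad\text{for every }j\in\mathbb Z.
\]
This relation is reflexive, and it is transitive because $\liminf$ is superadditive. It depends only on $u-v$, so \ax5 holds. Under the hypothesis of \ax1, the partial sums of $u-v$ eventually exceed a positive constant, so $u\succ v$. Under that of \ax2, they eventually vanish, so $u\sim v$. Since $u_{[n]}\succ v_{[n]}$ is equivalent to $\sigma_n(u-v)>0$, \ax3 holds. Postponing $u-v$ replaces $j$ by $j-1$, so \ax4 holds.

Let $\sS=\A=\{0,1\}$. Action $a$ leads to state $a$ and earns $r(s,a)=a-s$. If a policy started at $s$ takes action $a_T$ at time $T$, then its first $T$ rewards add up to $a_T-s$. Let $\pi^*$ take action $1$ at the times in
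\[
E=\{2^k+j:k\ge1,\ |j|\le k\}
\]
and action $0$ at all other times. For $k\ge\max\{1,|j|\}$, its cumulative reward at time $2^k+j$ is $1-s$, the largest possible value. So $\pi^*$ is $\succsim$-optimal within $\Pi$.

Let $\pi$ always take action $1$. Then $\sigma_T(u(s,\pi^*)-u(s,\pi))$ equals $0$ for $T\in E$ and $-1$ otherwise. The set $E$ has only $O((\log T)^2)$ elements up to $T$, so the Ces\`aro means of these partial sums tend to $-1$. Hence $\pi^*$ is not average overtaking optimal.
\end{proof}

\section{The role of the consistency axiom}

\begin{proposition}
There are a preorder $\succsim$ satisfying \ax1, \ax2, \ax4 and \ax5 and an MDP with two states and two actions in which some policy is $\succsim$-optimal within $\Pi_F$ but not average overtaking optimal within $\Pi_F$.
\end{proposition}

The preorder enlarges the utilitarian relation of Basu and Mitra \cite{BM07}, which is used in \cite{Jon} to show that \ax3 is independent of the other four axioms.

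\begin{proof}
Let $P$ consist of the streams $d\in\U$ of the following two kinds:
\begin{enumerate}
\item[(a)] $d$ has finitely many nonzero entries, and their sum is nonnegative;
\item[(b)] $d$ has finitely many negative entries and infinitely many positive entries.
\end{enumerate}
The set $P$ contains $0$ and is closed under addition. So $u\succsim v\iff u-v\in P$ defines a preorder that satisfies \ax5. If $d\ne0$ has no negative entries, then $d\in P$ and $-d\notin P$, which gives \ax1. Axiom \ax2 follows from (a), and \ax4 holds because $d\in P$ is equivalent to $Dd\in P$.

Let $\sS=\{s_1,s_2\}$ and $\A=\{a_1,a_2\}$. Under both actions, $s_2$ is absorbing and earns $0$. In $s_1$, action $a_1$ earns $1$ and leads to each state with probability $1/2$, while $a_2$ earns $3$ and leads to $s_2$. From $s_1$, the stationary policies generate the two streams
\[
u=(1,\tfrac12,\tfrac14,\dots)\qquad\text{and}\qquad v=(3,0,0,\dots).
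\]
The difference $u-v$ is of kind (b), so always taking $a_1$ is $\succsim$-optimal within $\Pi_F$. Since $\sigma_T(u-v)\to-1$, this policy is not average overtaking optimal within $\Pi_F$.
\end{proof}

\end{document}
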